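\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eins}{\boldsymbol{1}}
\DeclareMathOperator{\sign}{sign}

\title{\bf When Voting Beats Optimizing:\\ Sharp Rates for Best-scored Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
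A best-scored random forest is the majority vote of $m$ trees, each of which has the smallest penalized training error among $k$ purely random candidates. We determine its worst-case excess risk up to constant factors, jointly in $k$, $m$, the sample size $n$ and the dimension $d$. The Bayes rule is assumed to be a decision tree with $q$ splits, and the signal grows like the $\gamma$-th power of the distance to the decision boundary. In the smooth case the risk has order $w^4+w^2/m+1/(nw)$, where $w=\max\{dk^{-1/q},n^{-1/3}\}$, so better trees eventually make a worse forest. An intermediate, polynomial number of candidates gives the minimax rate $n^{-4/5}$ with constants free of $d$. In contrast, a single best-scored tree is limited to $n^{-2/3}$, and so is every penalized empirical risk minimizer over a class of moderate VC dimension. For general $\gamma$, voting improves the rate of exact optimization precisely when $\gamma>1/2$, and the forest is minimax optimal for $1/2<\gamma<2q-1/2$. The exponent of the rate can be nearly doubled.
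\end{abstract}

\section{Introduction}

Random forests \citep{Breiman01} combine many randomized decision trees by averaging or voting. Every version of the method must decide how closely each tree is fitted to the data. At one extreme are the purely random trees of \citet{Breiman00}, whose partitions ignore the labels. At the other are trees that minimize the training error exactly. Breiman described this choice as a trade-off between the strength of the trees and their correlation, and experiments often favour an intermediate amount of randomness \citep{Geurts06,Mentch20}.

Convergence rates are best understood at the two extremes. For partitions that ignore the labels, see \citet{Arlot14}, \citet{Gao20}, \citet{Mourtada20} and \citet{Klusowski21}. Such forests can smooth better than their trees, but they cannot find the relevant coordinates by themselves. Exactly optimized trees can, and their statistical optimality was recently studied by \citet{Xu26}. Under a noise exponent $\alpha$, the benchmark for empirical risk minimization over trees of a fixed size is $n^{-(1+\alpha)/(2+\alpha)}$, up to logarithms \citep{Massart06}.

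The best-scored random forest of \citet{Hang19} moves between the two extremes by means of one integer, the number $k$ of random candidates from which each tree is selected. Their analysis bounds the excess risk of the forest by twice the average excess risk of its trees, and $k$ enters only through constants. This leaves two questions open. Can the vote be substantially better than the best tree? If so, how should $k$ be chosen?

In this paper we answer both questions when the Bayes rule is a decision tree. The contributions are threefold. \emph{(i)} We prove matching upper and lower bounds for the risk of the forest as a function of $n$, $d$, $k$ and the number of trees. \emph{(ii)} We locate a phase transition. If the signal rises steeply away from the decision boundary, exact optimization is best. Otherwise an intermediate $k$ is polynomially better, and in a range that contains the smooth case it is minimax optimal. No resampling or sample splitting is involved. \emph{(iii)} We show that this gain cannot be obtained by minimizing the penalized training error over any class of moderate VC dimension.

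The main idea is to compare two contests among the same candidates. One is judged by the training error and the other by the leading term of the true risk. The winner of the second contest errs on the two sides of the decision boundary with almost equal probability, so its errors cancel in a vote. If $k$ is not too large, the two contests almost always have the same winner.

Section~\ref{sec:prelim} describes the algorithm, and Section~\ref{sec:main} states and discusses the main results. Section~\ref{sec:error} contains the error analysis, and Section~\ref{sec:counter} the negative result on exact minimization. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The sample $D$ consists of $n$ independent pairs with distribution $\PP$ on $[0,1]^d\times\{-1,1\}$. The marginal of $X$ has a density $\mu$. We put
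\[
\zeta(x)=2\PP(Y=1\mid X=x)-1,\qquad \psi=|\zeta|\,\mu .
\]
The misclassification probability and the training error of a classifier $g$ are $\cR_\PP(g)$ and $\cR_D(g)$. If $g^*$ is the Bayes rule, the excess risk of $g$ is
\[
\cE(g)=\cR_\PP(g)-\cR_\PP(g^*)=\int_{\{g\ne g^*\}}\psi(x)\,dx .
\]
Classifiers that agree almost everywhere are identified. Distances and $|u|$ refer to the maximum norm, and $\|\cdot\|_\nu$ is the $L_\nu$-norm of a random variable. We write $A\asymp B$ if $A/B$ lies between two positive constants.

\subsection{Purely Random Trees}

In a decision tree, each inner node $v$ divides its cell at a threshold $\theta_v$ in a coordinate $j_v$, and each leaf has a label $\pm1$. The \emph{cut} of $v$ is the intersection of its cell with $\{x_{j_v}=\theta_v\}$. Let $\cT_p$ be the set of classifiers given by trees with at most $p$ splits.

A \emph{candidate} $Z$ is the following sequence of partitions, drawn independently of $D$ \citep{Breiman00}. Start with the cube. At each step choose a leaf uniformly, choose a coordinate uniformly, and split the leaf at a uniform point of its side in that coordinate. Probabilities with respect to the candidates are written $\PP_Z$.

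\subsection{Best-scored Random Forest}

Following \citet{Hang19}, fix $\lambda>0$ and draw independent candidates $Z_1,\dots,Z_k$. The \emph{best-scored tree} minimizes
\begin{equation}\label{eq:criterion}
\lambda p^2+\cR_D(g)
\end{equation}
over all $\ell\le k$, all $p\ge0$, and all labellings $g$ of the partition formed by the first $p$ splits of $Z_\ell$. Ties are broken by any fixed rule. Repeating this $m$ times, with fresh candidates and the same sample, gives trees $g_1,\dots,g_m$. The \emph{best-scored random forest} is
\[
f_{k,m}=\sign(g_1+\dots+g_m),\qquad \sign(0)=1 .
\]
Unless stated otherwise, expectations are taken over both the sample and the candidates.

\section{Main Results and Statements}\label{sec:main}

\subsection{Fundamental Assumptions}

Fix an integer $q\ge1$, exponents $\gamma>0$ and $\sigma\in(0,1]$, and a constant $L\ge1$.

Suppose that $g^*$ is a tree. A hyperplane $\{x_j=b\}$ is \emph{active} if $g^*$ jumps across a part of it of positive area. The active hyperplanes divide the cube into grid boxes, on each of which $g^*$ is constant. A \emph{facet} is a common side of two grid boxes with different labels. Let $\Delta_0(x)$ be the distance from $x$ to the active hyperplanes. For each $j$ consider the distance from $x$ to the facets normal to $e_j$, and let $\Delta_1(x)\le\Delta_2(x)$ be the two smallest of these distances. If all facets are parallel, put $\Delta_2=1$. Thus $\Delta_1$ is the distance to the decision boundary, and $\Delta_2$ is small only near its corners.

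\begin{assumption}\label{ass:tree}
We have $\mu\le L$ and $g^*\in\cT_q\setminus\cT_{q-1}$. Parallel active hyperplanes are at distance at least $1/L$ from each other and from the parallel faces of the cube.
\end{assumption}

\begin{assumption}\label{ass:noise}
We have $L^{-1}\Delta_0^{L}\le\psi\le L\,\Delta_1^{\gamma}\Delta_2^{\gamma\sigma}$.
\end{assumption}

The upper bound says that the distance to the boundary controls the noise with exponent $\gamma$, as in \citet[Assumption~3.3]{Hang19}, with some additional decay at corners. It implies the margin-noise condition
\begin{equation}\label{eq:mne}
\int_{\{\Delta_1\le z\}}\psi\le 2qL\,z^{\beta},\qquad \beta:=1+\gamma .
\end{equation}
The lower bound only serves to make the structure of the tree identifiable. For our upper bounds, any fixed function of $\Delta_0$ that is positive and nondecreasing on $(0,1]$ would do.

\begin{assumption}\label{ass:profile}
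For each facet $F$, with normal $e_j$, there is $a_F\in[1/L,L]$ such that
\[
\Bigl|\int_F\psi(y+se_j)\,dy-a_F|s|^\gamma\Bigr|\le L|s|^{\gamma+\sigma}
\qquad\text{for } |s|\le 1/(2L).
\]
\end{assumption}

In words, the signal averaged over a facet has the same leading term on both sides. No pointwise smoothness is required. We write $\cP=\cP_d(q,\gamma,\sigma,L)$ for the set of distributions that satisfy the three assumptions.

\begin{example}\label{ex:smooth}
Let $g^*$ be a tree, let $\zeta\mu$ have a $\sigma$-H\"older gradient, and suppose that this gradient does not vanish identically on any facet. Taylor's formula gives Assumption~\ref{ass:profile} with $\gamma=1$. The gradients on two perpendicular facets are orthogonal, so the gradient is $O(\Delta_2(x)^\sigma)$ within distance $\Delta_2(x)$ of $x$. This gives the upper bound in Assumption~\ref{ass:noise}. We therefore call $\gamma=\sigma=1$ the \emph{smooth case}. It includes $\mu=1$ and $\zeta(x)=\prod_{j\le s}(2x_j-1)$, a smooth version of the parity example of \citet{Hang19}.
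\end{example}

\begin{example}
Let $g^*$ be any nonconstant tree and let $\Gamma_H$ be the union of the facets in the active hyperplane $H$. Take $\mu=1$ and $\zeta=g^*a\prod_H\operatorname{dist}(\cdot,\Gamma_H)^\gamma$, where $a$ is a $\sigma$-H\"older function with values in $[1/2,1]$. All three assumptions hold for large $L$. So every tree can occur with every pair of exponents.
\end{example}

\subsection{Sharp Risk Bounds for the Forest}

Define
\[
h=d\,k^{-1/q},\qquad r_n=n^{-1/(1+2\gamma)},\qquad w=\max\{h,r_n\},\qquad
\kappa=\min\{\gamma+\tfrac12,\,2q\}.
\]
Here $h$ is the precision with which the best of $k$ candidates hits the true thresholds, and $r_n$ is the precision with which the training error can locate them.

\begin{theorem}\label{thm:main}
Let $\gamma\ne2q-1/2$ and $L\ge L_0(q,\gamma)$. There are positive constants $c,C,\lambda_0,n_0$, depending only on $q,\gamma,\sigma,L$, with the following property. If
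\begin{equation}\label{eq:range}
n\ge n_0,\qquad \log d\le\sqrt n,\qquad \frac1{\log n}\le\lambda\le\lambda_0,\qquad k\ge(d\log^3n)^q,
\end{equation}
then for every $m\ge1$,
\[
c\,(w\varepsilon)^{1+\gamma}\le\sup_{\PP\in\cP}\EE\,\cE(f_{k,m})\le C\,(w\varepsilon)^{1+\gamma},
\qquad
\varepsilon:=w^\sigma+\frac1{\sqrt m}+\Bigl(\frac{r_n}{w}\Bigr)^{\kappa}.
\]
\end{theorem}

A single tree misplaces the boundary by about $w$, and the vote multiplies this error by $\varepsilon$. The three terms of $\varepsilon$ come from the asymmetry of the signal, the finite number of trees, and the sample that all trees share. Only the last one increases with $k$. In the smooth case the theorem reads, for every $q$,
\begin{equation}\label{eq:smooth}
\sup_{\PP\in\cP}\EE\,\cE(f_{k,m})\asymp w^4+\frac{w^2}{m}+\frac1{nw}.
\end{equation}

\subsection{Optimal Learning Rates}

\begin{theorem}\label{thm:minimax}
Let $L\ge L_0(q,\gamma)$. For all $d$ and all large $n$, every learning method $\hat g$, randomized or not, satisfies
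\[
\sup_{\PP\in\cP}\EE\,\cE(\hat g)\ge
\begin{cases}
c\,n^{-\frac{1+\gamma}{1+2\gamma}}&\text{if }\gamma<1/2,\\[3pt]
c\,n^{-\frac{(1+\gamma)(1+\sigma)}{1+2\gamma+2\sigma}}&\text{if }\gamma>1/2.
\end{cases}
\]
\end{theorem}

Together, the two theorems determine the best choice of $k$ and $m$.

\begin{corollary}\label{cor:phase}
Under the conditions of Theorem~\ref{thm:main}, the worst-case risk behaves as follows.
\begin{enumerate}
\item[(i)] For a single tree it is at least of order $r_n^\beta=n^{-(1+\gamma)/(1+2\gamma)}$, whatever $k$ is. For $k\ge(d/r_n)^q$ it is exactly of this order, whatever $m$ is.
\item[(ii)] If $\gamma\le1/2$, no choice of $k$ and $m$ improves on $r_n^\beta$. For $\gamma<1/2$ this is the minimax rate.
\item[(iii)] If $1/2<\gamma<2q-1/2$, the minimax rate is the polynomially faster
$n^{-(1+\gamma)(1+\sigma)/(1+2\gamma+2\sigma)}$. The forest attains it if and only if
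\[
k\asymp d^q\,n^{\frac{q}{1+2\gamma+2\sigma}}
\qquad\text{and}\qquad
m\gtrsim n^{\frac{2\sigma}{1+2\gamma+2\sigma}} .
\]
\item[(iv)] If $\gamma>2q-1/2$, the best rate of the forest is $(r_n^\beta)^{2q(1+\sigma)/(2q+\sigma)}$, which is still polynomially faster than $r_n^\beta$.
\end{enumerate}
\end{corollary}

In the smooth case, $k\asymp(dn^{1/5})^q$ and $m\asymp n^{2/5}$ give $n^{-4/5}$, against $n^{-2/3}$ for the best single tree. If $\sigma=1$ and $\gamma$ and $q$ are large, the exponent in (iii) is close to $1$, while that of a tree is close to $1/2$.

\subsection{Comments and Discussions}

The rates stated by \citet{Hang19} are the same for a tree and a forest. Their exponent does not depend on $k$, stays below $(1+\alpha)/(2+\alpha)$, and tends to zero as $d$ grows. For a uniform marginal and $|\zeta|\asymp\Delta_1^\gamma$, the noise exponent is $\alpha=1/\gamma$, and $r_n^\beta$ is exactly the benchmark $n^{-(1+\alpha)/(2+\alpha)}$. On our class, then, their algorithm passes this benchmark when $\alpha<2$. That randomization pays only in the noisier regime agrees with the empirical findings of \citet{Mentch20}.

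Voting also saves computation. By \eqref{eq:smooth}, a single tree needs at least order $d^q\epsilon^{-q/2}$ candidates to reach a small risk $\epsilon$. As long as $\epsilon\ge n^{-4/5}$, the forest needs only order $d^q\epsilon^{-q/4}$ candidates for each of $\epsilon^{-1/2}$ trees.

The rate $n^{-2/3}$ belongs to the cube-root asymptotics of \citet{Kim90}, and several ways around it are known. \citet{Horowitz92,Horowitz93} smoothed the 0--1 criterion for a linear boundary and obtained the optimal parameter rate, which is $n^{-2/5}$ under two derivatives. Closest to this paper are \citet{Jun15}, who improved the cube-root rate in identified parametric models by taking the mean of a tempered Gibbs distribution. \citet{Buhlmann02} analysed the smoothing of stumps by subsampling, and \citet{Shi18} and \citet{Banerjee19} averaged cube-root estimators over disjoint subsamples. For $d=1$ and a smooth posterior, $n^{-4/5}$ is the plug-in rate of \citet{Audibert07}. The value $\gamma=1/2$ is the classical border between cusp-type and regular location problems \citep{Ibragimov81}. Selection followed by voting is also used, for random projections, by \citet{Cannings17}.

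Thus the principle that smoothing can beat a cube-root rate is not new. What is new here, to our knowledge, is that random search followed by a vote performs this smoothing optimally, for an unknown tree that may have many representations and in high dimension. The two-sided dependence on $k$ and $m$, and its change at $\gamma=2q-1/2$, also appear to be new.

\section{Error Analysis}\label{sec:error}

From now on $\PP\in\cP$ and the conditions of Theorem~\ref{thm:main} hold, except in Theorems~\ref{thm:minimax} and~\ref{thm:erm} and their proofs. Constants $c,C$ may change from line to line. They depend only on $q,\gamma,\sigma,L$, and on the moment order $\nu\ge1$ when there is one. A quantity is \emph{negligible} if it is $O(n^{-\nu})$ for every $\nu$. Note that $h\le\log^{-3}n$.

\subsection{Bounding the Approximation Error Term}

A \emph{minimal tree} is a tree with $q$ splits that represents $g^*$. For a minimal tree $T$ and $u\in\mathbb R^q$, let $T(u)$ have the same shape, coordinates and labels, and thresholds $\theta_v+u_v$.

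\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item[(a)] Each cut of a minimal tree lies in an active hyperplane and contains a facet, and each facet lies in exactly one cut. There are at most $C$ minimal trees.
\item[(b)] Let $A_v=\beta^{-1}\sum_Fa_F$, summed over the facets in the cut of $v$, and put
$r_T(u)=(\sum_vA_v|u_v|^\beta)^{1/\beta}$. Then $r_T(u)\asymp|u|$, and for $|u|\le1/(4L)$,
\[
|\cE(T(u))-r_T(u)^\beta|\le C_0\,r_T(u)^{\beta+\sigma}.
\]
\item[(c)] For every $t>0$ there is $\epsilon=\epsilon(t,q,L)>0$ such that every tree with at most $q$ splits and excess risk at most $\epsilon$ is of the form $T(u)$, with $T$ minimal and $|u|\le t$.
\end{enumerate}
\end{lemma}

Fix a constant $r_0$ so small that $r_T(u)\le r_0$ implies $|u|\le1/(4L)$, and that $2^\beta C_0r_0^\sigma\le1/8$. A candidate is \emph{regular} if its first $q$ splits are those of some $T(u)$ with $r_T(u)\le r_0$. The pair $(T,u)$ is then unique, and we call $r=r_T(u)$ the \emph{radius} of the candidate. Other candidates have radius $\infty$.

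The density of a candidate at $(T,u)$ is $d^{-q}\pi_T(u)$. Here $\pi_T(u)$ is the probability of the shape of $T$, divided by the product of the $q$ side lengths that are split. By Assumption~\ref{ass:tree}, $\pi_T\asymp1$ and $\pi_T$ is $C$-Lipschitz. Since $r_T$ is homogeneous and $kd^{-q}=h^{-q}$,
\begin{equation}\label{eq:radius}
k\,\PP_Z(s<r\le t)\asymp\frac{t^q-s^q}{h^q},\qquad 0\le s<t\le r_0 .
\end{equation}

Among $k$ candidates, the \emph{favourite} is the regular one of smallest radius. Let $g^\circ$ be its tree $T(u)$, and put $g^\circ=g^*$ if no candidate is regular. The favourite does not depend on the sample. Its thresholds are off by about $h$, but the next result shows that, away from corners, a vote of favourites is off by only about $h^2$.

\begin{proposition}\label{prop:favourite}
For almost every $x$, the margin $M^\circ(x)=g^*(x)\,\EE g^\circ(x)$ satisfies
\[
M^\circ(x)\ge c_1\min\{1,\Delta_1(x)/h\}-C_1h-C_1e^{-c_1\Delta_2(x)/h}.
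\]
\end{proposition}

\subsection{Bounding the Sample Error Term}

The \emph{score} of a regular candidate is $S=\cR_D(T(u))-\cR_D(g^*)$.

\begin{lemma}\label{lem:structure}
Outside an event of negligible probability, the best-scored tree is the tree $T(u)$ of a regular candidate with the smallest score. This remains true if $D$ is drawn from any $\PP'$ with $\sup_g|\cR_{\PP'}(g)-\cR_\PP(g)|\le\lambda/16$.
\end{lemma}

An \emph{upset} occurs if some other regular candidate has a score no larger than that of the favourite. Let $U$ be the conditional probability of an upset given $D$.

\begin{proposition}\label{prop:upset}
Let $\nu\ge1$.
\begin{enumerate}
\item[(a)] If $h\ge r_n$, then $\|U\|_\nu\le C\bigl(h^\sigma+(r_n/h)^\kappa\bigr)$.
\item[(b)] For almost every $x$, a best-scored tree differs from $g^*$ at $x$ with probability at most $C(w/\Delta_1(x))^\nu$.
\end{enumerate}
\end{proposition}

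\section{A Counterexample for Exact Minimization}\label{sec:counter}

One might hope to match the forest by minimizing the training error over a better class, or with a better penalty. The following two distributions rule this out.

Let $X$ be uniform and $b_i=i/(q+1)$ for $i=1,\dots,q$. Let $g^*$ depend only on $x_1$, change sign at each $b_i$, and equal $1$ just to the right of $b_1$. Define $\PP_0$ by
\begin{equation}\label{eq:P0}
\zeta_0=\tfrac12\,g^*\Delta_1^\gamma .
\end{equation}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For small $t$ and $\delta=t^{1+\sigma}$, define $\PP_1$ by
\begin{equation}\label{eq:P1}
\zeta_1(x)=\zeta_0\Bigl(x-\delta\,\chi\bigl(\tfrac{x_1-b_1}{t}\bigr)e_1\Bigr).
\end{equation}
This moves the first threshold to $b_1+\delta$. Near it, with $s=x_1-b_1-\delta$, we have $2|\zeta_1|=|s+\delta(1-\chi)|^\gamma$. This equals $|s|^\gamma$ for $|s|\le t/2$, and otherwise differs from $|s|^\gamma$ by $O(\delta|s|^{\gamma-1})=O(|s|^{\gamma+\sigma})$. Hence $\PP_0,\PP_1\in\cP$ for $L\ge L_0(q,\gamma)$.

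\begin{theorem}\label{thm:erm}
Let $\cG$ be a class of classifiers with VC dimension $V_n=o(n^{\gamma/(1+2\gamma)}/\log n)$, and let $\Omega:\cG\to\mathbb R$ be any penalty. Both may depend on $n$ and may be random, independently of $D$. Let $\hat g$ minimize $\cR_D+\Omega$ over $\cG$. If $\delta$ is a sufficiently small constant multiple of $r_n$, then for large $n$,
\[
\max_{\PP\in\{\PP_0,\PP_1\}}\EE\,\cE(\hat g)\ge c\,n^{-\frac{1+\gamma}{1+2\gamma}} .
\]
\end{theorem}

As usual, suprema over $\cG$ are assumed to be measurable. For fixed $d$ and $\lambda\ge1/\log n$, the theorem applies in particular to the exact minimizer of \eqref{eq:criterion} over all trees, which has at most $\sqrt{\log n}$ splits.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a) Suppose that $g^*$ does not jump across the cut of $v$, and write $j=j_v$. Let $\theta'$ be the smallest threshold in coordinate $j$ in the right subtree of $v$, or the right end of the cell of $v$ if there is none. The rule given by the left subtree does not depend on $x_j$ for $x_j\ge\theta_v$. The rule given by the right subtree does not depend on $x_j$ for $x_j<\theta'$. The two agree on the cut, so moving $\theta_v$ to $\theta'$ does not change the classifier. After this move some node sends almost all of its cell to one side and can be deleted. This contradicts $g^*\notin\cT_{q-1}$.

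So every cut lies in an active hyperplane, and every cell is a union of grid boxes. Every cut is therefore a union of sides of grid boxes, at least one of which is a facet. A facet lies in the cut of the unique node that separates its two boxes. There are at most $q$ active hyperplanes, and hence at most $(4q)^q$ minimal trees.

(b) By (a), $A_v\asymp1$. Put $t=|u|$, and let $E$ be the set of points within distance $t$ of two different active hyperplanes. These must be perpendicular, so $E$ has volume at most $Ct^2$. A point $x\notin E$ is routed through $T(u)$ as through $T$, unless it reaches a node $v$ whose threshold has moved past it. From there it is routed like its mirror image in the cut of $v$. So outside $E$, the set $\{T(u)\ne g^*\}$ is the disjoint union of the slabs between $F$ and $F+u_ve_{j_v}$, over all nodes $v$ and all facets $F$ in the cut of $v$. By Assumption~\ref{ass:profile}, the integrals of $\psi$ over these slabs add up to $r_T(u)^\beta+O(t^{\beta+\sigma})$.

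Each point of a leaf of $T(u)$ is within distance $t$ of the corresponding leaf of $T$. Thus
\begin{equation}\label{eq:close}
T(u)(x)\ne g^*(x)\quad\Longrightarrow\quad\Delta_1(x)\le|u| .
\end{equation}
The points of the slabs also satisfy $\Delta_1\le t$. The discrepancy inside $E$ is therefore $O(t^{2+\gamma})=O(t^{\beta+\sigma})$.

(c) Otherwise there are distributions with Bayes rules $g_i^*$, and trees $T_i$ that violate the conclusion, whose excess risks tend to zero. For every $s>0$, Assumption~\ref{ass:noise} gives
\[
\cE(T_i)\ge L^{-1}s^L\bigl(\operatorname{vol}\{T_i\ne g_i^*\}-2qs\bigr),
\]
so $\operatorname{vol}\{T_i\ne g_i^*\}\to0$. After relabelling coordinates, all these functions can be viewed on $[0,1]^{2q}$. Choose a minimal tree for each $g_i^*$. Pass to a subsequence along which the shapes, coordinates and labels of both trees are constant, their thresholds converge, and the order relations among the thresholds of $g_i^*$ are constant.

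Let $g_\infty^*$ be the limit of $g_i^*$. By the separation in Assumption~\ref{ass:tree}, $g_i^*=g_\infty^*\circ\phi_i$ for coordinatewise increasing homeomorphisms $\phi_i$ of the cube that converge uniformly to the identity. Such maps carry trees to trees, so $g_\infty^*\notin\cT_{q-1}$. The limit of $T_i$ represents $g_\infty^*$. Since a degenerate split could be deleted, this limit has exactly $q$ proper splits. Its image under $\phi_i^{-1}$ is a minimal tree for $g_i^*$ whose thresholds differ from those of $T_i$ by $o(1)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:favourite}]
The density of the favourite at $(T,u)$ is
\[
\varphi_T(u)=h^{-q}\pi_T(u)\,\PP_Z\bigl(r>r_T(u)\bigr)^{k-1}.
\]
By \eqref{eq:radius},
\begin{equation}\label{eq:density}
\varphi_T(u)\le Ch^{-q}e^{-c|u|/h},\qquad \varphi_T(u)\ge ch^{-q}\ \text{ for }|u|\le h .
\end{equation}
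Let $\bar u$ be obtained from $u$ by changing the signs of some entries. Then $r_T(\bar u)=r_T(u)$, so $|\varphi_T(u)-\varphi_T(\bar u)|\le C|u|\varphi_T(u)$, and
\begin{equation}\label{eq:symmetry}
\int|\varphi_T(u)-\varphi_T(\bar u)|\,du\le Ch .
\end{equation}

Let $t_0\le1/(4L)$ be a constant such that $|u|<t_0$ implies $r_T(u)\le r_0$. Put $z=\Delta_1(x)$ and $t=\min\{\Delta_2(x),t_0\}$. If $t\le h$, the claim is trivial for large $C_1$, so let $t>h$. The favourite exists and has $|u|<t$, except with probability at most
\[
Ce^{-ct/h}\le Ch+Ce^{-c\Delta_2(x)/h}.
\]
If $z\ge t$, the claim follows from \eqref{eq:close}.

Now let $z<t$. On the open ball of radius $t$ around $x$, the rule $g^*$ depends on one coordinate $j$ and jumps across one hyperplane $H=\{x_j=b\}$. Say $x_j=b+z$, the other case being symmetric. Let $|u|<t$ and route $x$ through $T(u)$. The corresponding leaf of $T$ meets the ball. The path to this leaf contains a cut in $H$, since otherwise the leaf would straddle $H$ inside the ball and $g^*$ would not be constant on it. This cut $V$ is unique, and it is determined by the entries of $u$ at cuts outside $H$. The label of the leaf is the value of $g^*$ on the side of $H$ to which $V$ sends $x$. Hence
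\[
g^*(x)\,T(u)(x)=\sign(z-u_V).
\]

Let $\bar u$ change the signs at all cuts in $H$. This preserves $V$, and almost everywhere
\[
\tfrac12\bigl(\sign(z-u_V)+\sign(z+u_V)\bigr)=\eins\{|u_V|<z\}.
\]
With \eqref{eq:symmetry} we obtain, for the offsets $u$ of the favourite,
\[
M^\circ(x)\ge\PP_Z\bigl(|u_V|<z,\ |u|<t\bigr)-Ch-Ce^{-ct/h}.
\]
Restrict to $|u|\le h$ and integrate first over the entries at cuts in $H$. By \eqref{eq:density}, the probability on the right is at least $c\min\{1,z/h\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
The class $\cT_p$ produces at most $N_p=(8d(n+1))^{p+1}$ labellings of $n$ points. By the Vapnik--Chervonenkis inequality \citep[Chapter~12]{Devroye96}, the training error deviates from its mean by more than $\epsilon$ somewhere on $\cT_p$ with probability at most $8N_pe^{-n\epsilon^2/32}$. Take $\epsilon=\lambda p/16$ and sum over $p\ge1$. By \eqref{eq:range}, outside a negligible event, under either sampling law,
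\[
|\cR_D(g)-\cR_\PP(g)|\le\lambda p/8\qquad\text{for all }p\ge1\text{ and }g\in\cT_p .
\]
By \eqref{eq:radius}, some candidate has radius at most $c\lambda$, and hence excess risk at most $\lambda/4$, except with probability $e^{-c(\lambda/h)^q}\le e^{-c\log^2n}$.

The criterion \eqref{eq:criterion} of this candidate exceeds $\cR_\PP(g^*)$ by at most $\lambda(q^2+q/8+1/4)$. For a tree with $p>q$ splits the excess is at least $\lambda(p^2-p/8)$, which is larger. So the selected tree has at most $q$ splits and excess risk at most $2q^2\lambda_0$. If $\lambda_0$ is small, Lemma~\ref{lem:geometry}(c) shows that it is the tree of a regular candidate. All these trees have the same penalty, so it has the smallest score among them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upset}]
For $t\ge r_n$ let
\[
N(t)=t^{-\beta}\sup\bigl\{|S-\EE_DS|:\ r_T(u)\le\min\{2t,r_0\}\bigr\}.
\]
We use the following maximal inequality \citep[Theorems~2.6.7 and~2.14.1]{vdVW96}. For a VC-subgraph class with envelope $G$, the supremum of the centred empirical means has $L_\nu$-norm at most $Cn^{-1/2}\|(n^{-1}\sum_iG^2(X_i,Y_i))^{1/2}\|_\nu$, where $C$ depends on $\nu$ and the VC index. Our loss differences involve at most $q$ coordinates, so their index is bounded in terms of $q$. By \eqref{eq:close} they have the envelope $\eins\{\Delta_1\le Ct\}$, whose mean is at most $Ct$. Since $nt\ge1$, the moments of the binomial distribution give
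\begin{equation}\label{eq:noise}
\|N(t)\|_\nu\le Ct^{-\beta}\sqrt{t/n}=C(r_n/t)^{\gamma+1/2}.
\end{equation}
By Lemma~\ref{lem:geometry}(b) and the choice of $r_0$, every regular candidate with radius $r\le2t$ satisfies
\begin{equation}\label{eq:scoreerror}
|S-r^\beta|\le t^\beta\bigl(B(t)+N(t)\bigr),\qquad B(t):=\min\{Ct^\sigma,1/8\}.
\end{equation}

Let the favourite have radius $r$, and suppose that a candidate with radius $r'\in(t,2t]$ causes an upset. Then $r'^\beta-r^\beta\le2t^\beta(B(t)+N(t))$. Since $r'^\beta-r^\beta\ge t^{\beta-1}(r'-r)$, we get
\begin{equation}\label{eq:gap}
0\le r'-r\le2t\bigl(B(t)+N(t)\bigr).
\end{equation}
In particular, $N(t)\le1/8$ implies $r>t/2$.

(a) Condition on $D$ and consider the shells $(t,2t]$ with $t=2^ir_n<r_0$ and $i\ge0$. Suppose that $N(t)\le1/8$. An upset from this shell needs two candidates that satisfy \eqref{eq:gap}, while all others have radius above $t/2$. By \eqref{eq:radius}, this has probability at most
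\[
C(t/h)^{2q}\bigl(B(t)+N(t)\bigr)e^{-c(t/h)^q}.
\]
Suppose instead that $N(t)>1/8$. An upset still needs two candidates of radius at most $2t$, so its probability is at most $C(t/h)^{2q}(8N(t))^{4q}$. Finally, an upset with $r'\le r_n$ has probability at most $C(r_n/h)^{2q}$.

Summing these bounds and using \eqref{eq:noise}, we find that $\|U\|_\nu$ is at most a constant times
\[
\Bigl(\frac{r_n}h\Bigr)^{2q}
+\sum_t\Bigl(\frac th\Bigr)^{2q}\Bigl(\frac{r_n}t\Bigr)^{2q+4q\gamma}
+\sum_t\Bigl(\frac th\Bigr)^{2q}\Bigl(t^\sigma+\Bigl(\frac{r_n}t\Bigr)^{\gamma+1/2}\Bigr)e^{-c(t/h)^q}.
\]
The first sum is $O((r_n/h)^{2q})$. In the second sum, the part with $t^\sigma$ is $O(h^\sigma)$. The remaining part is dominated by $t\asymp h$ if $\gamma+1/2<2q$, and by $t=r_n$ if $\gamma+1/2>2q$. In both cases it is $O((r_n/h)^\kappa)$.

(b) Let $w\le s\le r_0$. The favourite has radius at most $s/2$, except with probability $e^{-c(s/h)^q}$. In that case, by \eqref{eq:gap}, a candidate of radius above $s$ can have the smallest score only if $N(2^is)>1/8$ for some $i\ge0$. By \eqref{eq:noise} with moment order $2\nu$ and Markov's inequality, this has probability at most $C(r_n/s)^\nu$. The negligible event of Lemma~\ref{lem:structure} is absorbed because $w\ge1/n$. So the selected tree is regular with radius at most $s$, except with probability $C(w/s)^\nu$. Take $s=c\Delta_1(x)$ and use \eqref{eq:close}. If this $s$ is smaller than $w$, the claim is trivial.
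\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $z=\Delta_1(x)$, and let $e(x)$ be the probability that $f_{k,m}(x)\ne g^*(x)$. The forest can be wrong only if at least half of its trees are. By Markov's inequality and Proposition~\ref{prop:upset}(b),
\begin{equation}\label{eq:crude}
e(x)\le C(w/z)^\nu\qquad\text{for every }\nu\ge1.
\end{equation}
Fix $\nu>\beta$. We shall show that
\begin{equation}\label{eq:pointwise}
e(x)\le C\min\{1,(w\varepsilon/z)^\nu\}
\end{equation}
outside a set $E$ with $\int_E\psi\le C(w\varepsilon)^\beta$. Integrating \eqref{eq:pointwise} against $\psi$ and using \eqref{eq:mne} then proves the upper bound. If $h<r_n$, then $\varepsilon\ge1$, and \eqref{eq:crude} suffices with $E=\emptyset$. So let $w=h\ge r_n$.

Put $\widehat M(x)=g^*(x)\,m^{-1}\sum_ig_i(x)$. Let $U'$ be the conditional probability, given $D$, of the exceptional event in Lemma~\ref{lem:structure}. All moments of $U'$ are negligible. Given $D$, the trees are independent, and each equals the favourite of its group except with probability $U+U'$. So $|\EE(\widehat M(x)\mid D)-M^\circ(x)|\le2(U+U')$. Hoeffding's inequality and Proposition~\ref{prop:upset}(a) now give
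\begin{equation}\label{eq:concentration}
\|\widehat M(x)-M^\circ(x)\|_{2\nu}\le C\varepsilon .
\end{equation}

Define
\[
E=\bigl\{x:\ C_1e^{-c_1\Delta_2(x)/h}\ge\tfrac{c_1}4\min\{1,z/h\}\bigr\}.
\]
If $z\le4C_1h^2/c_1$, then \eqref{eq:pointwise} is trivial, because $\varepsilon\ge h$. For all other $x\notin E$, Proposition~\ref{prop:favourite} gives $M^\circ(x)\ge\frac{c_1}2\min\{1,z/h\}$. An error requires $\widehat M(x)\le0$. For $z\le h$, Markov's inequality and \eqref{eq:concentration} give \eqref{eq:pointwise}. For $z>h$ they give $e(x)\le C\varepsilon^{2\nu}$, while \eqref{eq:crude} gives $e(x)\le C(h/z)^{2\nu}$. The geometric mean of these two bounds yields \eqref{eq:pointwise}.

It remains to bound $\int_E\psi$. Let $x\in E$ and $ih\le\Delta_2(x)\le t_i:=(i+1)h$, where $i\ge0$. Since $z\le\Delta_2(x)$,
\[
z\le t_i\min\{1,z/h\}\le Ct_ie^{-c_1i}=:z_i .
\]
The set $\{\Delta_1\le z_i,\ \Delta_2\le t_i\}$ has volume at most $Cz_it_i$. By Assumption~\ref{ass:noise},
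\[
\int_E\psi\le C\sum_{i\ge0}z_i^{\beta}\,t_i^{1+\gamma\sigma}\le Ch^{\beta+1+\gamma\sigma}\le Ch^{\beta(1+\sigma)}\le C(w\varepsilon)^\beta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
All notions of Section~\ref{sec:error} now refer to $\PP_0$ from \eqref{eq:P0}. A minimal tree has one cut at each $b_i$. If $u_i$ is the offset of that cut, then for regular candidates
\[
\cE(T(u))=r^\beta=\frac1{2\beta}\sum_i|u_i|^\beta
\]
with no remainder. Up to a negligible term, the favourite has $u_1>0$ with probability at least $1/2$, or it has $u_1<0$ with probability at least $1/2$. We assume the former. In the other case, reflect the following construction about $b_1$.

For $0\le\tau\le4$ and $r_n\le t=O(w)$, define $\PP_{t,\tau}$ by the uniform marginal and
\[
\zeta=\zeta_0\cdot\bigl(1-\tau\eins\{t/2<x_1-b_1<t\}\bigr).
\]
Under this law $\EE_DS=r^\beta-\Phi(u_1)$, where
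\[
\Phi\ge0,\qquad \Phi(u_1)=0\ \text{ for }u_1\le t/2,\qquad
\Phi(u_1)\ge\frac{\tau t^\beta}{4\beta}\ \text{ for }u_1\ge t .
\]
Lemma~\ref{lem:structure} applies because $t=o(\lambda)$, and \eqref{eq:noise} holds unchanged.

Fix $z\le t/2$, and call a regular candidate or its tree \emph{shifted} if $u_1>z$. Let $W$ be the event that more than half of the $m$ trees are shifted. On $W$ the forest is wrong on $\{b_1<x_1<b_1+z\}$, so its excess risk is at least $cz^\beta$, under $\PP_0$ and under $\PP_{t,\tau}$. Probabilities of $W$ include the randomness of the candidates. By the data processing inequality,
\begin{equation}\label{eq:transfer}
\PP_{t,\tau}(W)\log\frac1{\PP_0(W)}\le\log2+\mathrm{KL}(\PP_{t,\tau}^n,\PP_0^n)\le\log2+C\tau^2(t/r_n)^{2\gamma+1}.
\end{equation}
Let $K$ be a large constant, to be chosen in the first case below.

\medskip\noindent\emph{Case 1: $h>Kr_n$.} Put $a=(r_n/h)^\kappa$, and let $\rho_D$ be the conditional probability, given $D$, that a best-scored tree is shifted. We claim that there are constants $c_2,C_2$, not depending on $K$, with the following property. Let $r_n\le t\le h$, and let either $\tau=0$ or $C_2(r_n/t)^{\gamma+1/2}\le\tau\le1$. Then with probability at least $1/2$ under $\PP_{t,\tau}$,
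\begin{equation}\label{eq:response}
\rho_D\ge\tfrac12+c_2\tau(t/h)^{2q}-C_2(a+z/h).
\end{equation}

To see this, consider the modified scores $S'=S+\Phi(u_1)$. They satisfy \eqref{eq:scoreerror} with $B=0$. By the proof of Proposition~\ref{prop:upset}(a), the conditional probability $U$ of an upset for $S'$ has mean at most $Ca$. Suppose that there is no such upset and that the conclusion of Lemma~\ref{lem:structure} holds. Then the selected candidate is the favourite or has $\Phi>0$, and in the latter case it is shifted. So the selected tree is shifted whenever the favourite is shifted or is beaten. By \eqref{eq:density}, the favourite is shifted with probability at least $1/2-Cz/h$, up to a negligible term.

For $\tau>0$, let $O$ be the following event. The favourite has $u_1<0$, the candidate of second smallest radius has $u_1\ge t$ and radius at most $2t$, and their values of $r^\beta$ differ by less than $\tau t^\beta/(8\beta)$. For each of the $k(k-1)$ ordered pairs, the second candidate falls in the required set with probability at least $c(t/h)^q/k$. Given its position, the first does so with probability at least $c\tau(t/h)^q/k$. All the others have radius above $2t$ with probability at least $c$. Hence $\PP_Z(O)\ge c\tau(t/h)^{2q}$.

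On $O$ the favourite is not shifted. If $N(t)\le\tau/(16\beta)$, it is beaten, because the score of the second candidate minus its own is less than
\[
\tau t^\beta\Bigl(\frac1{8\beta}-\frac1{4\beta}+\frac2{16\beta}\Bigr)=0 .
\]
For large $C_2$, \eqref{eq:noise} shows that this condition on $N(t)$ holds with probability at least $3/4$. Also $U+U'\le Ca$ with probability at least $3/4$. Negligible terms are absorbed since $a\ge n^{-1/2}$. This proves \eqref{eq:response}.

By the central limit theorem, a binomial variable with $m$ trials and success probability at least $\frac12-\frac1{4\sqrt m}$ exceeds $m/2$ with probability bounded away from zero, uniformly in $m\ge1$. So $\PP_{t,\tau}(W)\ge c$ whenever the right side of \eqref{eq:response} is at least $\frac12-\frac1{4\sqrt m}$. We use this three times. Take $J$ large in terms of $c_2$ and $C_2$, and then $K$ large in terms of $J$.
\begin{itemize}
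\item Let $z=ha/2$. Take $(t,\tau)=(h,Ja)$ if $\kappa=\gamma+1/2$, and $(t,\tau)=(J^{1/(2q)}r_n,1)$ if $\kappa=2q$. In both cases $z\le t/2$, the conditions for \eqref{eq:response} hold, and $\tau(t/h)^{2q}=Ja$. The right side of \eqref{eq:transfer} is bounded. So $\PP_0(W)\ge c$, and the risk under $\PP_0$ is at least $c(ha)^\beta$.
\item If $h^\sigma\ge Ja$, take $(t,\tau)=(h,h^\sigma)$ and $z=h^{1+\sigma}/J$. Here $\PP_{t,\tau}$ itself belongs to $\cP$, since $\tau\le(2s)^\sigma$ for $s>t/2$. The risk under this law is at least $ch^{(1+\sigma)\beta}$.
\item If $m^{-1/2}\ge Ja$, take $(t,\tau)=(h,0)$ and $z=h/(J\sqrt m)$. The risk under $\PP_0$ is at least $c(h/\sqrt m)^\beta$.
\end{itemize}
If the condition in the second or third item fails, the first item already gives the corresponding bound. Together they give $c(h\varepsilon)^\beta$.

\medskip\noindent\emph{Case 2: $h\le Kr_n$.} Now $w\varepsilon\le3Kr_n$. Take $\tau=4$, $t=K'r_n$ and $z=t/2$, where $K'$ is a constant much larger than $K$. By \eqref{eq:noise} and the lower bound on the density of a candidate, the following two events hold with probability at least $0.95$ under $\PP_{t,4}$. First, $N(2^it)\le1/(16\beta)$ for all $i\ge0$. Second, some candidate has $u_1\ge t$ and $r^\beta\le3t^\beta/(4\beta)$.

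This candidate has score at most $-3t^\beta/(16\beta)$. A regular candidate that is not shifted has $\Phi=0$. Its score is at least $-t^\beta/(16\beta)$ if $r\le2t$, and positive otherwise. So each tree is shifted with probability at least $0.9$, and $\PP_{t,4}(W)\ge0.8$ by Markov's inequality. By \eqref{eq:transfer}, $\PP_0(W)\ge c$, and the risk under $\PP_0$ is at least $cr_n^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Use $\PP_0$ and $\PP_1$ from Section~\ref{sec:counter}, with excess risks $\cE_0$ and $\cE_1$. Their Bayes rules differ on $\{b_1<x_1<b_1+\delta\}$, so $\cE_0(g)+\cE_1(g)\ge c\delta^\beta$ for every $g$. Since $|\zeta_0|\le1/2$,
\[
\mathrm{KL}(\PP_1^n,\PP_0^n)\le Cn\int(\zeta_1-\zeta_0)^2
\le Cn\Bigl(\delta^{2\gamma+1}+\delta^2\int_\delta^{2t}s^{2\gamma-2}\,ds\Bigr).
\]
For $\gamma<1/2$ this is bounded when $\delta=r_n$. For $\gamma>1/2$ it is bounded when $t=n^{-1/(1+2\gamma+2\sigma)}$. The inequality $\int\min\{d\PP_0^n,d\PP_1^n\}\ge\frac12e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{Tsybakov09} then shows that the two expected excess risks add up to at least $c\delta^\beta$.
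\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
We have $w\varepsilon=w^{1+\sigma}+w/\sqrt m+r_n^\kappa w^{1-\kappa}$ and $w\ge r_n$. For $m=1$ this is of order $w$, and for $w=r_n$ it is of order $r_n$, which gives (i). If $\gamma\le1/2$, then $\kappa\le1$ and the last term is at least $r_n$. With Theorem~\ref{thm:minimax} this gives (ii). If $\kappa>1$, put $w_*=r_n^{\kappa/(\kappa+\sigma)}$. The smallest possible order of $w\varepsilon$ is $w_*^{1+\sigma}$, and it is attained exactly when $w\asymp w_*$ and $m\gtrsim w_*^{-2\sigma}$. Substituting $\kappa=\gamma+1/2$ and comparing with Theorem~\ref{thm:minimax} gives (iii). Substituting $\kappa=2q$ gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
We condition on $\cG$ and $\Omega$. All bounds below are uniform in them. Let
\[
\cG_i=\{g\in\cG:\cE_i(g)\le c_3\delta^\beta\},\qquad I=\{\delta/3<x_1-b_1<2\delta/3\}.
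\]
If $c_3$ is small, every $g_0\in\cG_0$ equals $1$ on $99\%$ of $I$, and every $g_1\in\cG_1$ equals $-1$ on $99\%$ of $I$. Moreover,
\begin{equation}\label{eq:disagree}
\int_{\{g_0\ne g_1\}}|\zeta_1-\zeta_0|\le C_3\delta^\beta .
\end{equation}
Indeed, the strip $|x_1-b_1|\le2\delta$ contributes $O(\delta^\beta)$. Outside it, the two Bayes rules agree and $|\zeta_1-\zeta_0|\le C\min\{|\zeta_0|,|\zeta_1|\}$, so the contribution is at most $C(\cE_0(g_0)+\cE_1(g_1))$.

Put $J=4(C_3+1)$ and define $\widetilde\PP$ by $\tilde\zeta=\zeta_0-J\delta^\gamma\eins_I$. Generate samples $D_1$ from $\PP_1$ and $\widetilde D$ from $\widetilde\PP$ with the same inputs $X_i$. Couple their labels $Y_i$ and $\widetilde Y_i$ so that they differ with conditional probability $|\zeta_1-\tilde\zeta|(X_i)/2$. For $g_0\in\cG_0$ and $g_1\in\cG_1$ let
\begin{align*}
\Xi(g_0,g_1)&=\cR_{\widetilde D}(g_0)-\cR_{\widetilde D}(g_1)+\cR_{D_1}(g_1)-\cR_{D_1}(g_0)\\
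&=\frac1{2n}\sum_{i=1}^n(Y_i-\widetilde Y_i)(g_0-g_1)(X_i).
\end{align*}
By \eqref{eq:disagree},
\[
\EE\,\Xi=\tfrac12\int(\zeta_1-\tilde\zeta)(g_0-g_1)\ge(J/4-C_3)\delta^\beta=\delta^\beta .
\]

The variable $\Xi$ is twice the difference of the empirical frequencies of two events. These events have probability $O(\delta^\beta)$ and belong to classes of VC dimension $O(V)$, where $V=V_n+1$. By the relative Vapnik--Chervonenkis inequality \citep[Section~5]{Boucheron05}, with probability $1-O(1/n)$ the frequency of each such event $A$ differs from its probability $p_A$ by $O(\sqrt{p_AV\log n/n}+V\log n/n)$. This is $o(\delta^\beta)$, because $n\delta^\beta\asymp n^{\gamma/(1+2\gamma)}$. So with probability $1-o(1)$, $\Xi>0$ for all pairs.

If $\hat g(\widetilde D)=g_0$ and $\hat g(D_1)=g_1$, then adding the two optimality inequalities cancels the penalties and gives $\Xi(g_0,g_1)\le0$. Therefore
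\[
\widetilde\PP^n(\hat g\in\cG_0)+\PP_1^n(\hat g\in\cG_1)\le1+o(1).
\]
Finally, $\mathrm{KL}(\widetilde\PP^n,\PP_0^n)\le CJ^2(\delta/r_n)^{2\gamma+1}$. If $\delta/r_n$ is a small constant, Pinsker's inequality allows us to replace $\widetilde\PP$ by $\PP_0$ at a cost of $1/4$. After averaging over $\cG$ and $\Omega$, there is an $i\in\{0,1\}$ such that $\cE_i(\hat g)>c_3\delta^\beta$ with probability at least $1/3$ under $\PP_i$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For tree-structured Bayes rules, we have determined the worst-case risk of the best-scored random forest up to constants. The number of candidates acts as a bandwidth $dk^{-1/q}$ across the decision boundary. When $\gamma>1/2$, a vote of imperfectly optimized trees is polynomially more accurate than exact minimization of the training error, and for $1/2<\gamma<2q-1/2$ it is minimax optimal.

Several questions remain open. Our constants depend on $q$, and we do not treat curved boundaries, for which the trees must grow with $n$. The optimal $k$ depends on $q$, $\gamma$ and $\sigma$, and we have not given a data-driven choice. We have also not settled the minimax rate at $\gamma=1/2$ or for $\gamma\ge2q-1/2$, nor the exact risk of the forest at $\gamma=2q-1/2$.

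\begin{thebibliography}{99}\small

\bibitem[Arlot and Genuer(2014)]{Arlot14}
Arlot, S. and R. Genuer (2014). Analysis of purely random forests bias. arXiv:1407.3939.

\bibitem[Audibert and Tsybakov(2007)]{Audibert07}
Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.

\bibitem[Banerjee et~al.(2019)]{Banerjee19}
Banerjee, M., C. Durot, and B. Sen (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47, 720--757.

\bibitem[Boucheron et~al.(2005)]{Boucheron05}
Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.

\bibitem[Breiman(2000)]{Breiman00}
Breiman, L. (2000). Some infinity theory for predictor ensembles. Technical report, University of California, Berkeley.

\bibitem[Breiman(2001)]{Breiman01}
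Breiman, L. (2001). Random forests. \emph{Mach. Learn.} 45, 5--32.

\bibitem[B\"uhlmann and Yu(2002)]{Buhlmann02}
B\"uhlmann, P. and B. Yu (2002). Analyzing bagging. \emph{Ann. Statist.} 30, 927--961.

\bibitem[Cannings and Samworth(2017)]{Cannings17}
Cannings, T. I. and R. J. Samworth (2017). Random-projection ensemble classification. \emph{J. R. Stat. Soc. B} 79, 959--1035.

\bibitem[Devroye et~al.(1996)]{Devroye96}
Devroye, L., L. Gy\"orfi, and G. Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Gao and Zhou(2020)]{Gao20}
Gao, W. and Z.-H. Zhou (2020). Towards convergence rate analysis of random forests for classification. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Geurts et~al.(2006)]{Geurts06}
Geurts, P., D. Ernst, and L. Wehenkel (2006). Extremely randomized trees. \emph{Mach. Learn.} 63, 3--42.

\bibitem[Hang et~al.(2019)]{Hang19}
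Hang, H., X. Liu, and I. Steinwart (2019). Best-scored random forest classification. arXiv:1905.11028.

\bibitem[Horowitz(1992)]{Horowitz92}
Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.

\bibitem[Horowitz(1993)]{Horowitz93}
Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \emph{Econometric Theory} 9, 1--18.

\bibitem[Ibragimov and Has'minskii(1981)]{Ibragimov81}
Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Jun et~al.(2015)]{Jun15}
Jun, S. J., J. Pinkse, and Y. Wan (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: improved convergence rates and rate-adaptive inference. \emph{J. Econometrics} 187, 201--216.

\bibitem[Kim and Pollard(1990)]{Kim90}
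Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.

\bibitem[Klusowski(2021)]{Klusowski21}
Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. \emph{Proceedings of AISTATS}. arXiv:1805.02587.

\bibitem[Massart and N\'ed\'elec(2006)]{Massart06}
Massart, P. and \'E. N\'ed\'elec (2006). Risk bounds for statistical learning. \emph{Ann. Statist.} 34, 2326--2366.

\bibitem[Mentch and Zhou(2020)]{Mentch20}
Mentch, L. and S. Zhou (2020). Randomization as regularization: a degrees of freedom explanation for random forest success. \emph{J. Mach. Learn. Res.} 21(171), 1--36.

\bibitem[Mourtada et~al.(2020)]{Mourtada20}
Mourtada, J., S. Ga\"iffas, and E. Scornet (2020). Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48, 2253--2276.

\bibitem[Shi et~al.(2018)]{Shi18}
Shi, C., W. Lu, and R. Song (2018). A massive data framework for M-estimators with cubic-rate. \emph{J. Amer. Statist. Assoc.} 113, 1698--1709.

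\bibitem[Tsybakov(2009)]{Tsybakov09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van der Vaart and Wellner(1996)]{vdVW96}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Xu et~al.(2026)]{Xu26}
Xu, Z., S. Ghosh, and Y. S. Tan (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

\end{thebibliography}

\end{document}
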